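# A short proof of nondegeneracy for the Wolfe dual lifting of generalized semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives one short proof for the two nondegeneracy theorems of Diehl, Houska, Stein, and Steuermann on the Wolfe dual lifting of a generalized semi-infinite program, in the version which retains the index set constraint. Consider a feasible point at which the lower level second order condition holds and the upper level constraint, if active, has a nonzero gradient in the upper level variable. The theorems state that the lifted problem then inherits the Mangasarian Fromovitz constraint qualification from the lower level and that, under strict complementarity, it also inherits the linear independence constraint qualification. We obtain both statements by solving the linearized constraints one after the other. The inequalities form a triangular system, and the remaining equation can be corrected without violating them. No multipliers of the lifted problem enter the argument.

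**Keywords** Semi-infinite optimization · Wolfe duality · Lifting approach · Constraint qualification

## 1 Introduction

This article is concerned with a finite reformulation of the *generalized semi-infinite optimization problem*

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \text{ for all } y\in Y(x), \tag{GSIP}$$

where

$$Y(x)=\{y\in\mathbb R^m \mid v(x,y)\le 0\},\qquad v=(v_1,\dots,v_s)^{\mathsf T}.$$

With the lower level Lagrangian $\mathcal L(x,y,\gamma)=g(x,y)-\gamma^{\mathsf T}v(x,y)$, the reformulation reads

$$\min_{x,y,\gamma} f(x)\quad\text{s.t.}\quad \mathcal L(x,y,\gamma)\le 0,\quad \nabla_y\mathcal L(x,y,\gamma)=0,\quad v(x,y)\le 0,\quad \gamma\ge 0. \tag{LWPC}$$

Throughout, $f$, $g$, $v_\ell$, $\nabla_y g$, and $\nabla_y v_\ell$ are continuously differentiable, so that LWPC is a $C^1$ problem. As in the nondegeneracy analysis of [2], no further restriction is placed on $x$.

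### 1.1 Existing approaches

A convex lower level problem $\max_{y\in Y(x)} g(x,y)$ may, under a constraint qualification, be replaced by its Karush-Kuhn-Tucker (KKT) conditions [9]. The resulting complementarity constraints rule out the Mangasarian Fromovitz constraint qualification (MFCQ), and hence also the linear independence constraint qualification (LICQ) [8].

Diehl, Houska, Stein, and Steuermann [2] proposed LWPC as a remedy. Its minimizers project onto those of GSIP if, for each $x$, the functions $v_\ell(x,\cdot)$ are convex, $g(x,\cdot)$ is concave on $Y(x)$, and the lower level problem has a KKT point. Their main results, Theorems 4.4 and 5.4 in [2], give sufficient conditions for LICQ and MFCQ at minimizers of LWPC. These are proved separately, by eliminating the multipliers provided by the Fritz John conditions and by Gordan's theorem, respectively. We are not aware of another proof.

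Lower level Wolfe duality has since been applied to minimax problems [3] and to optimistic bilevel programs [4]. For pessimistic bilevel programs, Stein and Zemkoho [10] give sufficient conditions for MFCQ and LICQ in a Wolfe dual reformulation, whose constraint system differs from that of LWPC.

### 1.2 Contribution and overview

We derive both theorems of [2], under their original hypotheses, from a single construction. Following the viewpoint of Robinson [6], we verify a constraint qualification by solving the linearized constraints for arbitrary right hand sides. Our observation is that, for LWPC, this can be done by forward substitution.

Section 2 states the hypotheses and the linearized system. Section 3 contains the complete proof. In Sect. 4 we explain which parts of the original argument are avoided and which idea is retained, and Sect. 5 concludes the paper.

## 2 The lifted constraints and their linearization

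Fix a feasible point $(\bar x,\bar y,\bar\gamma)$ of LWPC. From now on, all functions and derivatives are evaluated there. We put

$$\mathbb A=\{\ell\mid v_\ell=0\},\qquad Z=\{\ell\mid\bar\gamma_\ell=0\},\qquad \mathbb A_{\rm s}=\mathbb A\setminus Z,\qquad \mathbb A_{\rm w}=\mathbb A\cap Z,$$

and

$$T=\{p\in\mathbb R^m\mid D_yv_\ell\,p=0\ \ (\ell\in\mathbb A_{\rm s}),\quad D_yv_\ell\,p\le 0\ \ (\ell\in\mathbb A_{\rm w})\}.$$

An index set in a subscript selects the corresponding components. *Strict complementarity* is the condition $v-\bar\gamma<0$ or, equivalently, $\mathbb A_{\rm w}=\emptyset$. If it holds, $T$ is the null space of $D_yv_{\mathbb A}$. Hence Definitions 4.3 and 5.2 of [2] can be stated together.

**Definition 2.1** Consider the conditions

1. $p^{\mathsf T}D_y^2\mathcal L\,p<0$ for all $p\in T\setminus\{0\}$,
2. $D_x\mathcal L\ne0$ if $\mathcal L=0$.

The *lifted LICQ* (LLICQ) holds if 1 and 2 hold, $D_yv_{\mathbb A}$ has full row rank, and $\mathbb A_{\rm w}=\emptyset$. The *lifted MFCQ* (LMFCQ) holds if 1 and 2 hold and $D_yv_{\mathbb A}\,\xi<0$ for some $\xi\in\mathbb R^m$.

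We linearize the active constraints in the order $-\gamma\le0$, $\mathcal L\le 0$, $v\le0$, $\nabla_y\mathcal L=0$. For a direction $d=(d_x,d_y,d_\gamma)$ and a right hand side $(a,b,c,r)$, this gives

$$-(d_\gamma)_Z\le a, \tag{1}$$

$$-v^{\mathsf T}d_\gamma+D_x\mathcal L\,d_x\le b, \tag{2}$$

$$D_xv_{\mathbb A}\,d_x+D_yv_{\mathbb A}\,d_y\le c, \tag{3}$$

$$-(D_yv)^{\mathsf T}d_\gamma+D_x\nabla_y\mathcal L\,d_x+D_y^2\mathcal L\,d_y=r. \tag{4}$$

Row (2) is present only if $\mathcal L=0$. It does not contain $d_y$, because feasibility gives $D_y\mathcal L=0$. Thus (1)–(3) is triangular in the unknowns $d_\gamma,d_x,d_y$.

LICQ means that the coefficient matrix of (1)–(4) has full row rank, that is, the system can be solved with equality in every row for every right hand side. MFCQ means that the coefficient matrix of (4) has full row rank and that (1)–(4) is solvable for $r=0$ and some $a,b,c<0$. In particular, MFCQ holds if (1)–(4) is solvable for every right hand side.

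## 3 Lifting with and without strict complementarity

We will satisfy (4) by adding a vector from $T$ to $d_y$ and a vector from

$$U=\{u\in\mathbb R^s\mid u_\ell=0\ \ (\ell\notin\mathbb A),\quad u_\ell\ge0\ \ (\ell\in\mathbb A_{\rm w})\}$$

to $d_\gamma$. To see that such corrections suffice, we use the following basic separation property: a convex cone in $\mathbb R^m$ other than $\mathbb R^m$, closed or not, lies in a half-space $\{w\mid\rho^{\mathsf T}w\ge0\}$ with $\rho\neq0$ [7, Corollary 11.7.3].

**Lemma 3.1** *Under condition 1 of Definition 2.1, every vector in $\mathbb R^m$ has the form $D_y^2\mathcal L\,p-(D_yv)^{\mathsf T}u$ with $p\in T$ and $u\in U$.*

*Proof* These vectors form a convex cone. If it is not $\mathbb R^m$, some $\rho\ne0$ satisfies

$$\rho^{\mathsf T}D_y^2\mathcal L\,p\ \ge\ u^{\mathsf T}D_yv\,\rho\qquad\text{for all } p\in T,\ u\in U.$$

Taking $p=0$ and the signed unit vectors $u=\pm e_\ell$ for $\ell\in\mathbb A_{\rm s}$ and $u=e_\ell$ for $\ell\in\mathbb A_{\rm w}$ shows $\rho\in T$. The choice $p=\rho$, $u=0$ then contradicts condition 1. □

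**Theorem 3.2** (cf. [2, Theorems 4.4 and 5.4]) *Let $(\bar x,\bar y,\bar\gamma)$ be feasible for LWPC.*

(a) *If LLICQ holds at this point, then so does LICQ for LWPC.*

(b) *If LMFCQ holds at this point, then so does MFCQ for LWPC.*

*In either case, if the point is a local minimizer of LWPC, it is a KKT point.*

*Proof* Let $(a,b,c,r)$ be arbitrary. Choose $d_\gamma$ so that (1) holds with equality. If (2) is present, use $D_x\mathcal L\neq0$ to choose $d_x$ so that it holds with equality, and otherwise put $d_x=0$. Next choose $d_y$ to satisfy (3). In case (a), the rank condition allows us to achieve equality. In case (b), take $d_y=t\xi$ with $t$ sufficiently large.

By Lemma 3.1 there are $p\in T$ and $u\in U$ such that $(d_x,d_y+p,d_\gamma+u)$ satisfies (4). By the definitions of $T$ and $U$, this correction changes the left hand sides of (1), (2), and (3) by

$$-u_Z\le0,\qquad -v^{\mathsf T}u=0,\qquad D_yv_{\mathbb A}\,p\le0,$$

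respectively. Hence the corrected direction solves (1)–(4), which proves (b). If $\mathbb A_{\rm w}=\emptyset$, all three changes are zero, so that equalities are preserved. This proves (a).

The last assertion is the standard fact that a local minimizer of a $C^1$ problem at which LICQ or MFCQ holds is a KKT point [5]. □

**Remark 3.3** In [2] the conclusion of (b) is also phrased as positive linear independence of the active gradients. To obtain this form, take a vanishing linear combination of these gradients with nonnegative coefficients for the inequalities. Multiplying it by a solution of (1)–(4) with $r=0$ and $a,b,c<0$ shows that these coefficients are zero. The remaining ones vanish because the matrix of (4) has full row rank.

**Example 3.4** Let $g(x,y)=x-y^2$ and $v(x,y)=-y$, and consider the origin, as in [2, Example 5.1]. Here LMFCQ holds, but strict complementarity fails. For $a=b=c=-1$ and $r=0$ the system is

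$$-d_\gamma\le-1,\qquad d_x\le-1,\qquad -d_y\le-1,\qquad d_\gamma-2d_y=0.$$

Forward substitution in the inequalities gives $(d_x,d_y,d_\gamma)=(-1,1,1)$. The equation then requires $u-2p=1$ with $p,u\ge0$. The choice $p=0$, $u=1$ yields the MFCQ direction $(-1,1,2)$.

## 4 A comparison to the multiplier approach

The proof of LICQ in [2] starts from the Fritz John conditions of LWPC. It combines two stationarity equations and a complementarity relation into a quadratic identity for the multipliers, and then eliminates these in turn. The proof of MFCQ is a second argument, by contradiction. It applies Gordan's theorem to the whole active Jacobian, tracks the signs of four multiplier blocks, invokes Gordan's theorem again at the lower level, and distinguishes two cases for the upper level constraint.

Section 3 replaces both arguments by one. It needs neither the multiplier system nor the quadratic identity, and an inactive upper level constraint merely deletes a row. Separation is used once, in $\mathbb R^m$. In case (a) even this step is linear algebra, since the cone in Lemma 3.1 is then a subspace and $\rho$ can be taken from its orthogonal complement.

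One idea is retained from [2]: a dual vector is shown to lie in $T$ and is then inserted into the second order condition. Here this step is immediate, because restricting the correction $p$ to $T$ leaves no multiplier of $v\le0$ to be estimated. Lemma 3.1 itself is a cone version of the classical fact that a linear complementarity problem with a strictly copositive matrix is feasible for every right hand side (see [1]). Our statement for feasible points instead of minimizers is only formally more general than that of [2], as $f$ may be constant.

## 5 Conclusions

We have shown that LLICQ implies LICQ, and LMFCQ implies MFCQ, for the lifted problem LWPC by one forward substitution. Each hypothesis has a single task in it. The upper level condition solves (2), the lower level constraint qualification solves (3), and the second order condition solves (4). Strict complementarity ensures that the last step leaves the earlier rows unchanged.
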